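# DEGENERACY TESTING: NP-COMPLETENESS FOR 0–1 DATA, AND OPTIMAL EXPONENTS UNDER SETH

Claude

*Autonomous unpublished manuscript*

Degeneracy testing in linear programming is NP-complete even when the constraint matrix is 0–1 and every right-hand side equals 1. For general integer data and $n$ variables, assuming the strong exponential time hypothesis (SETH), the best possible base of a running time exponential in $n$ is 2 for detecting a degenerate basis, and the golden ratio for detecting a degenerate feasible basis.

*Degeneracy testing, linear programming, 0–1 matrices, NP-complete, strong exponential time hypothesis*

## 1. Degeneracy testing with 0–1 data

Let $A$ be an integer $m\times n$ matrix of rank $m$, let $b,c$ be integer vectors, and take the linear program

$$\text{minimize } cx\quad\text{subject to}\quad Ax=b,\quad x\ge 0. \tag{1}$$

A basis $B$ is *degenerate* if $B^{-1}b$ has a zero entry, and *feasible* if $B^{-1}b\ge0$. The program is called degenerate if it has a degenerate basis. The support of any solution contains that of a basic solution, and likewise for nonnegative solutions. So (1) is degenerate iff $Ax=b$ has a solution with fewer than $m$ nonzero entries. It has a degenerate feasible basis iff some such solution is nonnegative.

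Chandrasekaran, Kabadi and Murty [3] proved that both properties are NP-complete to detect. Their instances are transportation problems, which dynamic programming decides in polynomial time if the supplies and demands are polynomially bounded. They also asked how hard it is to decide whether some $m$ columns of $A$ are linearly dependent. This is NP-complete by Khachiyan [15] (see also Erickson [6]), again through reductions with exponentially large numbers. For degenerate extreme points of a polytope, Dyer [5] gave an independent proof, and Fukuda, Liebling and Margot [7] proved strong NP-completeness; see [14, Problem 6].

We strengthen the theorem of [3] in two ways. In this section we remove the numbers altogether: one deterministic reduction shows that all three problems are NP-complete when $A$ is 0–1 and $b$ is the vector $\mathbf 1$ of ones. In Section 2 we return to general integer data and, assuming SETH, determine the exponential complexity of both degeneracy problems for every fixed rational ratio $m/n$ between 0 and 1. Sections 3–5 give consequences of the second result.

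We start from a problem about integers. An instance of *paired zero sum* consists of integers $a_1<\dots<a_{2s}$ and an even $d\ge2$. It is guaranteed that any $d$ of the integers with sum zero form a union of pairs $\{a_{2i-1},a_{2i}\}$. The question is whether some $d$ of them have sum zero.

**Lemma 1.** *Paired zero sum is NP-hard.*

**Proof.** Given distinct triples $S_1,\dots,S_s\subseteq\{1,\dots,3q\}$, it is NP-complete to decide whether $q$ of them partition this set [9]. Put

$$t_i=q\sum_{j\in S_i}(q+1)^j-\sum_{j=1}^{3q}(q+1)^j .$$

By uniqueness of expansions in base $q+1$, the $t_i$ are distinct, and $q$ of them sum to zero iff their triples form a partition.

Take the $2s$ integers $2^{s+2}t_i\pm2^i$, and $d=2q$. The two integers with index $i$ are neighbors in increasing order. In a zero sum, the terms $\pm2^i$ add up to a multiple of $2^{s+2}$ of absolute value below $2^{s+1}$, hence to zero. A nonempty signed sum of distinct powers of 2 is nonzero, so the chosen integers come in pairs. Finally, $q$ pairs sum to zero iff the corresponding $t_i$ do. ∎

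Let $p$ be a prime, let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, and put

$$v_i=\big(1,\,pa_i,\,\dots,\,(pa_i)^{d-2},\,(pa_i)^d\big),\qquad \nu(\lambda)=(1,\lambda,\dots,\lambda^{d-1}).$$

An *auxiliary vector with label* $\lambda\in\{1,\dots,p-1\}$ is an integer vector congruent modulo $p$ to $\alpha\nu(\lambda)$ for some $\alpha\not\equiv0$.

Detecting zero sums by a moment curve with one power omitted is a known device [6,15]. The use of a moment curve modulo a prime to obtain general position goes back to Erdős (see [18]). The next lemma shows that the two can be combined without creating new dependences.

**Lemma 2.** *Let the family $V$ consist of $v_1,\dots,v_{2s}$, the vector $e_d$, and any auxiliary vectors with distinct labels. Then $d$ members of $V$ are linearly dependent iff all of them are among the $v_i$ and the corresponding $a_i$ sum to zero.*

**Proof.** A vector $\xi$ is orthogonal to $v_i$ iff $pa_i$ is a root of

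$$F(X)=\xi_1+\xi_2X+\dots+\xi_{d-1}X^{d-2}+\xi_dX^d. \tag{2}$$

A nonzero polynomial of this form with $d$ prescribed distinct roots exists iff those roots sum to zero. This settles the case where all $d$ members are among the $v_i$.

Suppose instead that only $j<d$ of them are, and that all $d$ are orthogonal to an integer vector $\xi$ with coprime entries. Then $F$ is divisible in $\mathbb Z[X]$ by a product of $j$ factors $X-pa_i$. Hence $p$ divides $\xi_1,\dots,\xi_j$.

Consider the nonzero polynomial $\sum_{k=1}^d\xi_kX^{k-1}$ over $\mathbb F_p$. It has the root 0 with multiplicity at least $j$, and it vanishes at the labels of the chosen auxiliary vectors. If $e_d$ is not chosen, it has $d$ roots and degree at most $d-1$. If $e_d$ is chosen, it has $d-1$ roots and degree at most $d-2$. Both are impossible. ∎

It remains to choose the auxiliary vectors so that the linear relations in $V$ are generated by 0–1 equations.

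**Theorem 1.** *For programs (1) in which $A$ is a 0–1 matrix and $b=\mathbf 1$, it is NP-hard to distinguish between the following cases:*

(i) *there is a degenerate feasible basis;*

(ii) *every $m$ columns of the matrix $(A,b)$ are linearly independent.*

**Proof.** Take an instance of paired zero sum. Let $\ell$ be the maximum of $d$, $s$, the binary lengths of the $a_i$, and a sufficiently large absolute constant. Find a prime $p$ with $\ell^8<p\le2\ell^8$. Let $\Lambda$ be the least power of 2 with

$$\Lambda\ge(d+1)p+\big(1+p\max_i|a_i|\big)^d,$$

and put $\Omega=\Lambda^3$ and $r=d(\log_2\Omega+4)$.

A *digit* is any of the vectors

$$0,\qquad \pm2^ie_k\ \ (k<d,\ 1\le2^i\le\Lambda),\qquad \pm2^ie_d\ \ (1\le 2^i\le\Omega/2).$$

Call an integer vector *short* if its first $d-1$ entries are at most $2\Lambda$, and its last entry at most $2\Omega$, in absolute value. The $v_i$ are short. By binary expansion and padding with zeros, every short vector is a sum of exactly $r$ digits, repetitions allowed. Since $\log\Omega=O(\ell^2)$, both $r$ and the number of digits are $O(\ell^3)$.

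*Bundles.* A *bundle of type* $t$, where $t$ is a digit, is a set of auxiliary vectors with sum $\Omega e_d+t$, built as follows. Take $d+1$ unused labels $\lambda_i$. The vectors $\nu(\lambda_i)$ span $\mathbb F_p^d$ and are dependent, so we can solve

$$\Omega e_d+t\equiv\sum_i\alpha_i\nu(\lambda_i)\pmod p$$

with the $\alpha_i$ not all zero. Discard the zero terms, leaving $j$ terms with $1\le j\le d+1$. Lift $j-1$ of them to integer vectors within $p$ of $(\Omega e_d+t)/j$ in each coordinate. Define the last vector by the required sum. It has the correct residue, and is within $dp\le\Lambda$ of the same point in each coordinate. Thus all members of the bundle are short, and their last entries are at least $\Omega/(2d+2)-\Lambda$.

Build $r+1$ bundles of each type. This uses $O(\ell^7)$ labels, so there are enough. Let $V$ be the resulting family of Lemma 2.

*Equations.* Introduce a variable $x_v$ for each $v\in V$ other than $e_d$, and let $n$ be their number. For $e_d$ introduce a variable $x_0$, which will later be set to 1.

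Write $[t]$ for the sum of the variables in a bundle of type $t$. Within one equation all occurrences stand for different bundles; for example, $2[t]$ is a sum over two bundles of type $t$. Impose

$$[t]+[-t]+(r-2)[0]=x_0\quad\text{for each digit }t, \tag{3}$$

$$2[t]+[-2t]+(r-3)[0]=x_0\quad\text{whenever $t$ and $2t$ are digits}, \tag{4}$$

$$2[\tfrac12\Omega e_d]+(r-3)[0]=x_0, \tag{5}$$

$$x_v+[t_1]+\dots+[t_r]=x_0\quad\text{for each variable }x_v. \tag{6}$$

In (6), $t_1,\dots,t_r$ are digits with sum $-v$, and we use bundles that do not contain $v$. In addition, for every two bundles of the same type $t$, we write (3) twice, with these two bundles in the first place and the other bundles unchanged. Having $r+1$ bundles of each type suffices for all these choices. Different bundles are disjoint, so every coefficient on the left is 0 or 1.

We claim that the solutions of this system are exactly

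$$x_v=v\cdot\xi,\qquad x_0=r\Omega\,\xi_d\qquad(\xi\in\mathbb R^d). \tag{7}$$

Under (7) we have $[t]=\Omega\xi_d+t\cdot\xi$, and all equations hold.

Conversely, take any solution. The repeated copies of (3) show that $[t]$ depends only on $t$. Put $\psi(t)=[t]-x_0/r$. By (3), $\psi(0)=0$ and $\psi(-t)=-\psi(t)$. By (4), $\psi(2t)=2\psi(t)$. Hence $\psi(t)=t\cdot\xi$ for all digits, where $\xi_k=\psi(e_k)$. Now (5) gives $x_0=r\Omega\xi_d$, and (6) gives $x_v=v\cdot\xi$. This proves the claim, and shows that the solution determines $\xi$.

The solution space therefore has dimension $d$. Keep a maximal independent set of equations; there are $m=n+1-d$ of them. Setting $x_0=1$ gives a system $Ax=\mathbf 1$ with $A$ a 0–1 matrix. It is consistent, so $A$ has rank $m$. The construction takes polynomial time.

*The two cases.* A set of $m$ columns of $(A,\mathbf 1)$ is dependent iff a nonzero solution (7) vanishes in the other $d$ positions. This happens iff the corresponding $d$ members of $V$ are dependent. If the paired zero sum instance has no solution, Lemma 2 gives (ii).

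If it has a solution, let $F=\prod(X-pa_i)$, the product being over the $d$ chosen integers. Then $F$ has the form (2), with $\xi_d=1$ and $\sum_k|\xi_k|\le\Lambda$. Its roots come in neighboring pairs, so $v_i\cdot\xi=F(pa_i)\ge0$ for every $i$, with equality $d$ times. For each auxiliary vector $v$,

$$v\cdot\xi\ \ge\ \frac{\Lambda^3}{2d+2}-\Lambda-2\Lambda^2\ \ge\ \Big(\frac p2-3\Big)\Lambda^2>0 .$$

Thus $x_v=v\cdot\xi/(r\Omega)$ is a nonnegative solution of $Ax=\mathbf 1$ with $n-d=m-1$ nonzero entries, and (i) holds. ∎

Case (ii) excludes every degenerate basis, feasible or not. In case (i), $b$ and some $m-1$ columns of $A$ are dependent. Each property below is certified by a list of columns, so we obtain the following.

**Corollary 1.** *Testing (1) for degeneracy, and testing it for a degenerate feasible basis, are both NP-complete when $A$ is a 0–1 matrix and $b=\mathbf 1$.*

**Corollary 2.** *Given a 0–1 matrix with $m$ rows and rank $m$, it is NP-complete to decide whether some $m$ of its columns are linearly dependent.*

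## 2. The exponent of degeneracy testing

From here on the data are arbitrary integers written in binary, and $O^*$ hides factors polynomial in the input length. For $0<\rho<1$ put

$$H(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho),\qquad G(\rho)=\frac{1+\rho}{2}\,H\!\Big(\frac{2\rho}{1+\rho}\Big).$$

The maximum of $H$ is $H(1/2)=1$. The maximum of $G$ is $G(1/\sqrt5)=\log_2\varphi$, where $\varphi=(1+\sqrt5)/2$.

Trying all bases decides degeneracy in time $O^*(2^{H(m/n)n})$. For feasible bases one can do better. After a lexicographic perturbation, pivoting lists all feasible bases of the perturbed program in polynomial time per basis, and these give all extreme points of (1); see [2,5]. By the upper bound theorem [17], a $d$-dimensional polytope with $n$ facets has at most $2\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}$ vertices. An unbounded feasible set needs one extra facet. With $d=n-m$, all extreme points can thus be listed in time $O^*(2^{G(m/n)n})$.

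We show that both methods have the best possible exponent under SETH. The instances of [3] cannot show this, since they yield to the meet-in-the-middle method of [11]. Erickson [6] proved lower bounds for geometric degeneracy in fixed dimension, for algorithms restricted to sidedness queries. Tight bounds under SETH are known for related coding problems over finite fields [20].

SETH [12] asserts that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. Call a formula in conjunctive normal form *$k$-bounded* if each clause has between 1 and $k$ literals, on distinct variables, and each variable occurs in at most $k$ clauses. By the sparsification lemma [12,13], SETH implies the same assertion for $k$-bounded formulas.

We first express satisfiability as a divisibility condition. A *layering* of a formula with $N\ge2$ variables is a partition of the variables into $K$ blocks of size at most $L$, together with a level $h(i)\in\{1,\dots,C\}$ for each block $i$, such that the variables of any one clause lie at distinct levels. Number the variables of block $i$ as $u=1,\dots,R_i$. An assignment is described by the sets $T_i$ of variables in block $i$ that equal 1.

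Given integers $\beta_i,\gamma_i,\lambda_i,w_{iu}$, and $\eta_{ij}$ for $h(j)<h(i)$, define the *path sum* $f$ of an assignment by

$$y_i=\lambda_i+\sum_{u\in T_i}w_{iu},\qquad z_i=y_i\Big(\beta_i+\sum_j\eta_{ij}z_j\Big),\qquad f=\sum_i\gamma_iz_i. \tag{8}$$

Here and below, $\eta_{ij}=0$ unless $h(j)<h(i)$. Expanded, $f$ is a sum of at most $(K+1)^C$ products, each with at most $2C+1$ factors among the $\beta_i,\gamma_i,\eta_{ij},y_i$. Implied constants may depend on $k$ and $C$.

Packing Boolean conditions by the Chinese remainder theorem, and then trying all possible integer values of the result, is the method of Williams [22], developed in [4,19]. Expressing sums over paths by linear algebra goes back to Valiant [21].

**Lemma 3.** *Given a $k$-bounded formula with a layering, one can find in polynomial time a positive integer $Q\le N^{O(L)}$, and coefficients for (8) modulo $Q$, such that an assignment satisfies the formula iff $f\equiv0\pmod Q$.*

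**Proof.** A clause shares a block with fewer than $k^2L$ other clauses. Color the clauses greedily with $k^2L$ colors, so that clauses of one color meet disjoint sets of blocks. Assign to the colors the first $k^2L$ primes above $N$, and let $Q$ be their product.

Modulo the prime $q$ of a color, define the coefficients as follows. For each clause of that color, order its blocks by level. Put $\beta_i=1$ at the first block, $\gamma_i=1$ at the last, and $\eta_{ij}=1$ when $j$ immediately precedes $i$. If the clause contains variable $u$ of block $i$, put $(\lambda_i,w_{iu})=(1,-1)$ for a positive literal and $(0,1)$ for a negative one. All remaining coefficients are zero.

In a block met by such a clause, $y_i$ is then 1 if the literal is false and 0 if it is true. At the last block of the clause, $z_i$ is the product of these indicators. So $f$ is congruent modulo $q$ to the number of false clauses of this color, which is at most $N<q$. The Chinese remainder theorem completes the proof. ∎

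We shall represent each Boolean variable by a single column, with the sets $T_i$ as the support of a solution. A sparse solution could, however, use too few columns in some blocks and too many in others. The next lemma supplies residues, modulo another prime, that rule this out.

Consider matrices with rows $1,\dots,K$ and columns $0,1,\dots,K$. Position $(i,j)$ is *allowed* if $j=0$, $j=i$, or $h(j)<h(i)$. A square submatrix is *matched* if one can select allowed positions in it, exactly one in each row and column. The empty submatrix counts as matched and nonsingular.

For such a matrix $E$, and $I,J\subseteq\{1,\dots,K\}$ with $E_{IJ}$ square and nonsingular, let $z^{IJ}$ be the unique vector that vanishes outside $J$ and satisfies

$$E_{i0}+\sum_{j\in J}E_{ij}z_j=0\qquad(i\in I).$$

Write $z^*$ for this vector when $I=J=\{1,\dots,K\}$.

**Lemma 4.** *For a prime $p>K4^{K+1}$, one can find in time polynomial in $p$ a matrix $E$ and a vector $\bar\gamma$ over $\mathbb F_p$ such that:*

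(a) *$E_{ii}=-1$, and $E$ vanishes outside the allowed positions;*

(b) *every matched submatrix of $E$ is nonsingular;*

(c) *$\bar\gamma\cdot z^{IJ}\ne\bar\gamma\cdot z^*$ whenever $z^{IJ}$ is defined and $|J|<K$.*

**Proof.** Start with the zero matrix and fill the allowed positions one at a time. Maintain nonsingularity of every submatrix that is matched by filled positions.

Give the next position the value $t$. The determinant of a submatrix that contains this position and is now matched by filled positions is affine in $t$. If the selected positions include the new one, the coefficient of $t$ is nonzero by induction. If they do not, the constant term is nonzero. So each submatrix excludes at most one value of $t$. There are at most $2^{2K+1}<p$ submatrices, so a suitable value exists. At the end, scale the rows to get $E_{ii}=-1$. This gives (a) and (b).

Deleting any one column of $E$ leaves a matched submatrix. By Cramer's rule, no entry of $z^*$ is zero. Hence $z^{IJ}\ne z^*$ when $|J|<K$. Each of the at most $4^K$ polynomials $\sum_i(z_i^{IJ}-z_i^*)t^i$ is therefore nonzero and has at most $K$ roots. Choose $t$ outside all these roots and put $\bar\gamma_i=t^i$. ∎

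Call an assignment *even* if, within each block, every 1 is preceded by an even number of 0's. This is a form of Gale's evenness condition [8]. The linking of blocks in the next proof follows the idea of deformed products [1].

**Lemma 5.** *Let a $k$-bounded formula with a layering be given, together with integers $r_i$ such that $1\le r_i<R_i$. In time $(2^KN^L)^{O(1)}$ one can list systems $Ax=b$, each with $N$ variables, $1+\sum_ir_i$ equations, full row rank, and length polynomial in $N$, with the following properties.*

(a) *If a listed system is degenerate, the formula is satisfiable.*

(b) *If some satisfying assignment has $|T_i|=r_i$ for all $i$, a listed system is degenerate. If that assignment is even, a listed system has a degenerate feasible basis.*

**Proof.** Apply Lemma 3, and apply Lemma 4 with the least prime $p>QK4^{K+1}$. Lift the coefficients of Lemma 3 to positive integers that keep their residues modulo $Q$ and satisfy

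$$\beta_i\equiv E_{i0},\quad\eta_{ij}\equiv E_{ij}\ \ (h(j)<h(i)),\quad\gamma_i\equiv\bar\gamma_i,\quad\lambda_i\equiv1,\quad w_{iu}\equiv0\pmod p.$$

By adding multiples of $pQ$, arrange that

$$w_{i1}>w_{i2}>\dots>w_{iR_i}>0,\qquad\beta_i>Q\sum_uw_{iu}.$$

All these numbers can be kept below $(NpQ)^{O(1)}$. Let $Z$ be the path sum of the assignment in which every variable is 1. Then $Z\le(NpQ)^{O(1)}$ as well.

Introduce real variables $x_{iu}$, and abbreviate the following linear forms:

$$M_i(t)=\sum_u(-1)^{u-1}w_{iu}^{\,t}x_{iu},\qquad s_i=M_i(r_i-1),\qquad z_i=M_i(r_i)+\lambda_is_i .$$

Block $i$ receives the $r_i$ equations

$$\begin{aligned}M_i(t)&=0&&(0\le t\le r_i-3),\\ M_i(r_i-2)&=Q&&(\text{if }r_i\ge2),\\ s_i-\sum_j\eta_{ij}z_j&=\beta_i .\end{aligned} \tag{9}$$

There is one further equation,

$$\sum_i\gamma_iz_i=\tau. \tag{10}$$

List the system (9), (10) for each integer $\tau$ with

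$$0\le\tau\le Z,\qquad\tau\equiv0\pmod Q,\qquad\tau\equiv\bar\gamma\cdot z^*\pmod p .$$

The bounds on time and length follow.

*Rank.* When the blocks are ordered by level, (9) is block triangular. Its diagonal blocks are Vandermonde matrices up to column signs, so its rows are independent. Take a block $i$ of highest level. Since $R_i>r_i$, some $x$ supported on this block has $M_i(t)=0$ for $t<r_i$ and $M_i(r_i)=1$. At this $x$ all left sides of (9) vanish, while that of (10) equals $\gamma_i\neq0$. So the whole system has full row rank.

*A single block.* For a set $T$ of variables in block $i$, let $\sigma_1(T)$ and $\sigma_2(T)$ be the first two elementary symmetric functions of the $w_{iu}$, $u\in T$. For any polynomial $P(X)=\sum_tP_tX^t$ we have

$$\sum_u(-1)^{u-1}P(w_{iu})x_{iu}=\sum_tP_tM_i(t). \tag{11}$$

Let $x$ satisfy (9), and suppose its support in block $i$ lies in a set $T_i$ of size $r_i$. Taking $P=\prod_{u\in T_i}(X-w_{iu})$ in (11) gives

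$$z_i=y_is_i-Q\sigma_2(T_i),\qquad\text{where }y_i=\lambda_i+\sigma_1(T_i). \tag{12}$$

Omitting from $P$ the factor of one $u\in T_i$ gives

$$(-1)^{u-1}x_{iu}\prod_{v\in T_i\setminus\{u\}}(w_{iu}-w_{iv})=s_i-Q\sigma_1(T_i\setminus\{u\}). \tag{13}$$

If $x_{iu}=0$ for some $u\in T_i$, then (13) gives $s_i=Q\sigma_1(T_i\setminus\{u\})$. As the weights are distinct, this holds for at most one $u$. By (12), it also makes $z_i$ an integer multiple of $p$. We have shown:

> (∗) A solution of (9) has at least $r_i-1$ nonzero entries in block $i$. If it has exactly $r_i-1$, then $z_i\in p\mathbb Z$.

*Proof of (b).* Let the sets $T_i$ describe the assignment. Solving square Vandermonde systems level by level, we get a solution of (9) supported on these sets. By (12) and induction on the level, $s_i$ and $z_i$ are integers with

$$s_i\ge\beta_i>Q\sigma_1(T_i),\qquad0\le z_i\le y_is_i .$$

For $z_i\ge 0$ we used $y_i\ge\sigma_1(T_i)$ and $\sigma_2(T_i)\le\sigma_1(T_i)^2$. Comparing with (8), we see that $\tau=\sum_i\gamma_iz_i$ lies between 0 and $Z$.

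Modulo $Q$, (12) is the recursion (8), so $\tau\equiv0$. Modulo $p$, it says $z_i\equiv\beta_i+\sum_j\eta_{ij}z_j$, so $z\equiv z^*$. Thus the system with this $\tau$ is listed. It has a solution with at most $\sum_ir_i$ nonzero entries, and so is degenerate.

The right side of (13) is positive. The product on the left has one negative factor for each $v\in T_i$ with $v<u$. Hence $x_{iu}>0$ iff the number of 0's before $u$ is even. For an even assignment the solution is therefore nonnegative.

*Proof of (a).* Let $x$ solve a listed system and have at most $\sum_ir_i$ nonzero entries. Let $I$ be the set of blocks with at most $r_i$ nonzero entries, and $J$ the set with at least $r_i$. By (∗), each block outside $J$ is short by exactly one entry. Each block outside $I$ has at least one extra entry. Therefore $|J|\le|I|$.

For $i\in I$, choose $T_i$ of size $r_i$ containing the support in block $i$. Then (12) reads

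$$y_i\Big(\beta_i+\sum_j\eta_{ij}z_j\Big)-z_i-Q\sigma_2(T_i)=0\qquad(i\in I).$$

Regard this as a system in the unknowns $z_j$, $j\in J$. The other $z_j$ are multiples of $p$ by (∗), and we absorb them into the constant terms. Let $\tilde E$ be the resulting integer matrix, with the constants in column 0. It vanishes outside the allowed positions. Since $y_i\equiv1$ and $\sigma_2(T_i)\equiv0$ modulo $p$, it is congruent to the corresponding submatrix of $E$. Its column 0 is a linear combination of its other columns.

Take a largest square submatrix of $\tilde E_{IJ}$ that is nonsingular over $\mathbb Q$. It is matched, because some term of its determinant is nonzero. If it missed a row of $I$, adjoining that row and column 0 would give a larger matched submatrix. By Lemma 4(b), this would be nonsingular modulo $p$, and so over $\mathbb Q$. That is impossible, since column 0 does not increase the rank.

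Hence $|I|=|J|$, and $\tilde E_{IJ}$ is matched and so nonsingular modulo $p$. By Cramer's rule, $z$ is rational with denominators prime to $p$, and $z\equiv z^{IJ}\pmod p$. Equation (10) now gives $\bar\gamma\cdot z^{IJ}=\bar\gamma\cdot z^*$. By Lemma 4(c), $|I|=|J|=K$.

So (12) holds in every block. The $z_i$ are then integers that obey (8) modulo $Q$. The assignment described by the $T_i$ has $f\equiv\tau\equiv0\pmod Q$, and satisfies the formula. ∎

**Theorem 2.** *Assume SETH. Fix a rational $\rho\in(0,1)$ and $\varepsilon>0$, and consider programs (1) with integer data and $m=\lfloor\rho n\rfloor$.*

(i) *Degeneracy can be tested in time $O^*(2^{H(\rho)n})$, but not in time $O^*(2^{(H(\rho)-\varepsilon)n})$.*

(ii) *The existence of a degenerate feasible basis can be tested in time $O^*(2^{G(\rho)n})$, but not in time $O^*(2^{(G(\rho)-\varepsilon)n})$.*

**Proof.** The algorithms were given above and need no hypothesis. For the lower bounds, we recode assignments so that they have the right proportion of 1's and, in case (ii), are even. The recoding borrows two ideas from coding theory: parallel constrained tracks [10], and a random decoding map that does not know the encoder's constraints [16].

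Let $\kappa=H(\rho)$ in case (i) and $\kappa=G(\rho)$ in case (ii). We may suppose $\varepsilon<\kappa$. Put $\delta=\varepsilon/\kappa$.

*The code.* Take a large constant $S$, and an integer $a$ with $|a-\rho S|\le1$ and $S-a=2t$ even. We fill a 0–1 array with $S$ rows, one column at a time. The first column consists of 1's, and the second is a fixed column with exactly $t$ zeros.

A row is *ready* if it contains an even number of 0's so far. A further column is *admissible* if it has exactly $a$ ones and, in case (ii), all of them are in ready rows. In case (ii) exactly $a+t$ rows are ready after the second column. An admissible column preserves this number, since $a$ ready rows stay ready and the $t$ unready rows become ready. The number of admissible columns at each step is thus

$$\Gamma=\binom Sa\ \text{ in case (i)},\qquad\Gamma=\binom{a+t}a\ \text{ in case (ii)}.$$

Put $g=\lfloor\log_2(\Gamma/(2S))\rfloor$. By Stirling's formula, $g/S\to\kappa$ as $S\to\infty$. Fix $S$ so large that $g\ge1$ and

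$$\frac ag<\frac{(1+\delta)\rho}{\kappa},\qquad\frac{S-a}g<\frac{(1+\delta)(1-\rho)}{\kappa}. \tag{14}$$

There is a map $\pi:\{0,1\}^S\to\{0,1\}^g$ that takes every value on the admissible columns, for each possible set of ready rows. Indeed, a random map misses a given value on a given set of $\Gamma$ columns with probability $(1-2^{-g})^\Gamma\le e^{-2S}$. There are at most $2^S2^g\le4^S$ such events, and $4^Se^{-2S}<1$. Fix such a map; it is a table of constant size.

*The new formula.* Fix $k$ and take a $k$-bounded formula with $N$ variables. By adding unused variables, assume that $g$ divides $N$. Split the variables into groups of size $g$. Color the groups with $gk^2$ colors, so that groups meeting a common clause get different colors. Split the color classes into batches of at most $\sqrt N$ groups, with $O(\sqrt N)$ batches in all.

For each batch, create an array of new Boolean variables with $S$ rows. It has two initial columns, one column for each group in the batch, and one final column. Substitute for each group the image under $\pi$ of its column. Each old clause becomes a condition on at most $kS$ new variables. Express it by at most $2^{kS}$ clauses, one for each falsifying pattern. The new formula is $k'$-bounded for a constant $k'$.

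Take the rows of the arrays as blocks, with one level for each pair consisting of a color and a row number. This is a layering with $C$ constant and $K,L=O(\sqrt N)$.

If the new formula is satisfiable, so is the old one. Conversely, take a satisfying assignment of the old formula. Fill the first two columns of each array as above, encode each group by an admissible column, and fill the final column with 0's. This satisfies the new formula. Every block contains both a 1 and a 0, and in case (ii) the assignment is even. Its numbers of 1's and 0's are

$$N_1=\frac agN+O(\sqrt N),\qquad N_0=\frac{S-a}gN+O(\sqrt N),$$

and they do not depend on the old assignment.

*The programs.* Apply Lemma 5 for every choice of integers $1\le r_i<R_i$ with sum $N_1$. The total time, and hence the total number of systems, is $2^{O(\sqrt N\log N)}$. If the old formula is unsatisfiable, none of the systems is degenerate. If it is satisfiable, one of them is degenerate, and in case (ii) one has a degenerate feasible basis.

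Put $n=\lceil(1+\delta)N/\kappa\rceil$ and $m=\lfloor\rho n\rfloor$. By (14), $N_1+1\le m$ and $N_0\le n-m$ for large $N$. Bring each system to order $m\times n$ by adding new variables, each with either its own equation $x_j=1$ or a zero column. Neither operation affects either kind of degeneracy.

An algorithm with running time $O^*(2^{(\kappa-\varepsilon)n})$ would now decide the old formula in time

$$2^{(1-\delta)(1+\delta)N+o(N)}=2^{(1-\delta^2)N+o(N)}.$$

As $\delta$ does not depend on $k$, this contradicts SETH. ∎

Taking $\rho=1/2$ in (i), and $\rho$ close to $1/\sqrt5$ in (ii), gives the bounds in terms of $n$ alone.

**Corollary 3.** *For programs (1) with integer data and $n$ variables, degeneracy can be tested in time $O^*(2^n)$, and the existence of a degenerate feasible basis in time $O^*(\varphi^n)$. Under SETH, neither 2 nor $\varphi$ can be replaced by a smaller constant.*

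## 3. Extreme point with a prescribed objective value

Here the input is (1) together with a rational number $\theta$, and we ask for an extreme point with $cx=\theta$. The problem is NP-complete [3], even in the strong sense [7]. Listing the extreme points solves it in time $O^*(2^{G(m/n)n})$.

In the reduction for Theorem 2(ii), keep (9) as the constraints. Take the left side of (10) as the objective, and put $\theta=\tau$. An extreme point of value $\tau$ solves (9), (10) with at most $\sum_ir_i$ nonzero entries, so the formula is satisfiable by Lemma 5(a). Conversely, the nonnegative solution built in Lemma 5(b) is supported on a basis of (9), so it is an extreme point of value $\tau$. Pad as before, giving the new variables zero cost. We obtain:

**Corollary 4.** *Assume SETH, and fix a rational $\rho\in(0,1)$ and $\varepsilon>0$. For integer data with $m=\lfloor\rho n\rfloor$, the existence of an extreme point with a prescribed objective value cannot be decided in time $O^*(2^{(G(\rho)-\varepsilon)n})$. With $m$ unrestricted, the optimal base is $\varphi$.*

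## 4. Singular principal submatrices

It is NP-complete to decide whether a nonsingular integer matrix of order $n$ has a singular principal submatrix [3]. Trying all principal submatrices takes time $O^*(2^n)$.

Take a $k$-bounded formula with $N$ variables. Make each variable a block, and obtain a layering with $k^2$ levels by greedy coloring. Apply Lemma 3 with $L=1$, taking coefficients in $\{0,\dots,Q-1\}$. Then $Q$ and all path sums are bounded by a polynomial in $N$. For each multiple $\tau$ of $Q$ in the range of the path sums, form the augmented matrix $U$, of order $N+1$, of the equations

$$s_i-\sum_j\eta_{ij}y_js_j=\beta_i\quad(1\le i\le N),\qquad\sum_j\gamma_jy_js_j=\tau$$

in the unknowns $s_j$. Its leading block of order $N$ is unit triangular when ordered by level, and so $\det U=\tau-f$. For $j\le N$, column $j$ of $U$ depends only on the value of the $j$th Boolean variable.

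Let $U_0$ and $U_1$ be the matrices of the two constant assignments. If either is singular, the formula is satisfiable. Otherwise let $D$ be the leading block of order $N$ of the integer matrix $(\det U_0)\,U_0^{-1}U_1$. For the assignment with set of 1's equal to $T$, the matrix $U_0^{-1}U$ agrees with $U_0^{-1}U_1$ in the columns $T$ and with the identity elsewhere. Hence $U$ is singular iff $D_{TT}$ is. In particular, $D$ is nonsingular.

The formula is therefore satisfiable iff one of these polynomially many matrices $D$ has a singular principal submatrix. This proves:

**Corollary 5.** *Under SETH, there is no $\varepsilon>0$ for which the singular principal submatrix problem for nonsingular integer matrices of order $n$ can be solved in time $O^*(2^{(1-\varepsilon)n})$.*

## 5. Simple polytopes

A $d$-dimensional polytope is *simple* if each vertex lies on exactly $d$ facets.

**Corollary 6.** *Simplicity of a polytope given by $n$ inequalities with integer data can be tested in time $O^*(\varphi^n)$. Under SETH, $\varphi$ cannot be replaced by a smaller constant.*

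**Proof.** For the algorithm, use linear programming to find the affine hull and remove redundant inequalities. Pass to slack variables and apply Corollary 3.

For the lower bound, take a feasible program (1). Add a variable $x_0\ge0$ and the equation $x_0+\sum_{j=1}^nx_j=W$. Here $W$ is an integer of polynomial length that exceeds the coordinate sum of every extreme point. The new feasible set $P$ is a polytope given by $n+1$ inequalities in the solution space of the equations.

A degenerate extreme point of (1) gives one of the new program. Conversely, suppose a point of $P$ has at most $m$ nonzero entries. If $x_0>0$, it gives a feasible solution of (1) with fewer than $m$ nonzero entries. If $x_0=0$, it gives a feasible solution that is not extreme, and the support of that solution can be reduced. So the new program has a degenerate feasible basis iff (1) does.

Near a nondegenerate extreme point, $P$ coincides with the nonnegative orthant of the nonbasic variables. Then $P$ has full dimension in the solution space, and each inequality tight at that point is irredundant. Thus a degenerate extreme point exists if $P$ has lower dimension, or if a redundant inequality is tight somewhere on $P$. Linear programming detects both situations. Otherwise the inequalities tight at a vertex correspond one to one to the facets through it, and a degenerate extreme point exists iff $P$ is not simple. Corollary 3 now gives the bound. ∎

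## 6. Open problems

Theorem 1 increases the number of variables polynomially, while Theorem 2 uses integers with polynomially many digits. We do not know whether the bases 2 and $\varphi$ remain optimal, under SETH, when $A$ is 0–1 and $b=\mathbf 1$.

A second question concerns the problem of Corollary 2 for general integer matrices with $n$ columns. The systems of Lemma 5 have small dependent sets of columns even when they are nondegenerate, so they give no lower bound for it. Can the existence of $m$ dependent columns be decided in time $O^*(2^{(1-\varepsilon)n})$ for some $\varepsilon>0$?
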